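# Equivariant Noise Outsourcing Beyond Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

For compact groups, Bloem-Reddy and Teh showed that an equivariant conditional distribution which preserves the symmetries of its input can be sampled by passing independent noise to an equivariant function. We settle the corresponding question for locally compact groups. The representation holds for all such distributions if and only if the input space has a measurable maximal invariant. The condition remains necessary when the group may also act on the noise, and for each fixed input distribution. For Lie groups we also give a necessary and sufficient condition when outputs may break symmetry. Finally, we show that approximate representations always exist exactly when the group is amenable.

## 1 Introduction

Symmetry is widely used to constrain generative models. Many equivariant flows and diffusion models follow one recipe: draw noise from a symmetric distribution, then apply a function that is equivariant in the noise and the input together. The resulting conditional distribution is always equivariant. To know that nothing has been excluded, one needs the converse.

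*Noise outsourcing* provides a converse for compact groups (Bloem-Reddy and Teh, 2020, Theorems 7 and 9). That work leaves non-compact groups aside, remarking that its theorem for invariant distributions may extend to them. These groups include translations, rigid motions and the Lorentz group. Later results assume that the action is proper. In that setting Chiu and Bloem-Reddy (2023) characterise equivariance by a conditional independence, and Lawrence et al. (2025) give a representation using a random group element whose law depends on the input. Cornish (2024) and Orbanz (2024) construct equivariant distributions for more general groups. To our knowledge, no necessary and sufficient condition for the representation was known.

We give such a condition: the orbits of the input space must be classified by a measurable statistic. Sufficiency follows the construction of Bloem-Reddy and Teh. Our main contribution is necessity, which we prove against every symmetric noise distribution at once.

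We then allow outputs that are less symmetric than their inputs. For Lie groups, in the presence of an invariant real covariate, the one further requirement is that stabilisers are compact. A single noise distribution then serves every problem.

Finally, we consider approximation. For amenable groups the failure of equivariance can be made arbitrarily small. For every other locally compact group it cannot, even when the task is to sample one random sign.

## 2 Background

**Notations.** Throughout, $G$ is a Polish group with identity $e$. Lie groups are second countable and include the countable discrete groups. A *$G$-space* is a standard Borel space with a Borel action of $G$. The input space $\mathcal X$ and output space $\mathcal Y$ are $G$-spaces. We write $Gx$ for the orbit of $x$, $G_x$ for its stabiliser, and $gp$ for the image of a measure $p$ under $g$. Total variation distance, TV, takes values in $[0,1]$.

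The *orbit relation* is $E=\{(x,gx):x\in\mathcal X,\ g\in G\}$. It is Borel whenever $G$ is locally compact or the action is free. A *maximal invariant* is a Borel map $M$ from $\mathcal X$ to a standard Borel space such that $M(x)=M(x')$ if and only if $Gx=Gx'$.

### 2.1 Definitions of Equivariance

The first definition concerns only the law of the output at each input.

**Definition 2.1.** A Markov kernel $k$ from $\mathcal X$ to $\mathcal Y$ is **equivariant** if $k(gx)=g\,k(x)$ for all $g,x$. It is **symmetry preserving** if $k(x)\{y:G_x\subseteq G_y\}=1$ for all $x$.

When we quantify over kernels on $\mathcal X$, the output space is arbitrary. The second definition concerns how the output is generated.

**Definition 2.2.** **Symmetric noise** is a random element $\eta$ of a $G$-space $\Omega$ whose law $\nu$ is invariant. The noise is **fixed** if $G$ acts trivially on $\Omega$. A **sampler** for $k$ consists of symmetric noise and a Borel map $f:\Omega\times\mathcal X\to\mathcal Y$ with $f(\eta,x)\sim k(x)$ for every $x$. Its **defect** is

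$$\varepsilon_f(g,x)=P\big(f(g\eta,gx)\ne g f(\eta,x)\big).$$

A **realisation** is a sampler whose defect is identically zero.

The representation of Bloem-Reddy and Teh is a realisation with fixed noise. In the language of Balke and Pearl (1994), each noise value $\omega$ selects a response function $f(\omega,\cdot)$. Definition 2.1 constrains the marginals of this random function, whereas a realisation also constrains its joint behaviour across inputs.

**Relationships Between Definitions.** The notions form a strict hierarchy. All proofs are in the appendix.

**Lemma 2.3.** *A kernel with a realisation is equivariant, and it is symmetry preserving if the noise is fixed. For a free action of $\mathbb Z$, there is a kernel that can be realised with symmetric noise but not with fixed noise, and an equivariant kernel with no realisation.*

## 3 Equivariance and Maximal Invariants

### 3.1 A Maximal Invariant Gives a Realisation

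Given a maximal invariant, we can move each input to a representative of its orbit, sample there, and move the result back.

**Proposition 3.1.** *If $\mathcal X$ has a maximal invariant, every symmetry preserving equivariant kernel on $\mathcal X$ has a realisation with fixed noise, in which every response function is equivariant.*

This covers actions of real algebraic groups on real varieties, since their orbits are locally closed (Zimmer, 1984, Sections 2.1 and 3.1). Examples are the Lorentz, affine and projective groups acting on finite point clouds. These actions need not be proper.

### 3.2 But Nothing Weaker Does

We start with an example for translations of sequences.

**Example 3.1.** Let $\mathbb Z$ act on $\{\pm1\}^{\mathbb Z}$ by shifts. Given $x$, the equations $y_iy_{i+1}=x_i$ have two solutions, which differ by a global sign. Let $k(x)$ choose between them uniformly. This kernel is equivariant, and on aperiodic inputs it is symmetry preserving. We can sample it by tossing a coin for $y_0$, but this singles out an origin. We show in the appendix that any realisation would yield a shift-invariant probability measure on $\mathbb Z$. Hence there is none.

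The obstruction is present whenever there is no maximal invariant.

**Theorem 3.2.** *Suppose that the orbit relation on $\mathcal X$ is Borel. The following are equivalent.*

1. *$\mathcal X$ has a maximal invariant.*
2. *Every symmetry preserving equivariant kernel on $\mathcal X$ has a realisation with fixed noise.*
3. *Every such kernel has a realisation with symmetric noise.*

*If these fail, then (3) fails for a kernel with at most two possible outputs at each input.*

*If $G$ is locally compact and $\mu$ is any probability measure on $\mathcal X$, the equivalence also holds when the maximal invariant and each realisation need only be defined on an invariant Borel set of $\mu$-measure one.*

So symmetric noise can help with a particular kernel, but it never enlarges the class of spaces on which all symmetry preserving kernels can be realised.

It is classical that actions without a maximal invariant can carry cocycles that are not coboundaries (Schmidt, 1977). Our proof constructs a sign cocycle on a subrelation of $E$ that does not become a coboundary after adjoining *any* symmetric noise.

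The last part of the theorem shows that the failure cannot be blamed on rare inputs. Call $\mu$ *ergodic* if every invariant Borel set has measure zero or one.

**Corollary 3.3.** *Let $G$ be locally compact and $\mu$ ergodic. Every symmetry preserving equivariant kernel has a realisation on an invariant set of $\mu$-measure one if and only if $\mu$ is carried by a single orbit.*

In particular, the representation fails for every aperiodic stationary ergodic input sequence.

## 4 Equivariance and Symmetry Breaking

Fixed noise cannot break the symmetry of an input, but symmetric noise can. Our construction uses the Poisson coupling of Angel and Spinka (2019) to choose a random reference frame.

**Lemma 4.1.** *For each locally compact $G$ there is one symmetric noise with the following property. Let $q_x$ be probability measures on $G$ with Haar densities that are jointly Borel in $x$ and the group element. Then every equivariant kernel on $\mathcal X$ has a sampler using this noise with*

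$$\varepsilon_f(g,x)\le 2\,\mathrm{TV}(q_{gx},\,gq_x).$$

If there is a maximal invariant and stabilisers are compact, we can arrange that $q_{gx}=gq_x$. Non-compact stabilisers bring a new obstruction.

**Example 4.1.** Let $G=\mathbb R$ act by time translation. The input is a frequency $t\in[1,2]$, on which $G$ acts trivially. The output is the signal $s\mapsto e^{i(ts+\phi)}$, with $\phi$ uniform on $[0,2\pi)$. In a realisation, the output at time zero would be an eigenfunction of time translation on $L^2(\nu)$, with frequency $t$. These eigenfunctions are orthogonal for different $t$, which is impossible in a separable space.

This classical eigenvalue argument extends to all non-compact Lie groups. Below, $G$ acts trivially on $[0,1]$, which plays the role of the frequency.

**Theorem 4.2.** *Let $G$ be a Lie group. Every equivariant kernel on $\mathcal X\times[0,1]$ has a realisation if and only if $\mathcal X$ has a maximal invariant and all its stabilisers are compact. Sufficiency holds for every locally compact group, using the noise of Lemma 4.1.*

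Proper actions satisfy the condition, so for them the noise can be chosen independently of both the input and the kernel. The covariate cannot be dropped from the converse. If $\mathcal X$ is a single point, an equivariant kernel is an invariant law, which can serve as its own noise.

## 5 Equivariance and Approximation

When no realisation exists, we can still ask for a small defect. Recall Reiter's characterisation: a locally compact group is *amenable* if and only if, for every compact $W\subseteq G$ and $\delta>0$, some probability measure $p$ on $G$ has $\mathrm{TV}(p,gp)\le\delta$ for all $g\in W$. Translation and Euclidean groups are amenable. The Lorentz group and non-abelian free groups are not.

**Theorem 5.1.** *Let $G$ be locally compact.*

- *For every probability measure $p$ on $G$, every equivariant kernel has a sampler with $\varepsilon_f(g,x)\le2\,\mathrm{TV}(p,gp)$ for all $g,x$.*
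- *If $G$ is not compact, there is a free $G$-space with an invariant probability measure $\mu$, and an equivariant kernel on it with two outputs per input, with the following property. For every sampler $f$, some probability measure $p$ on $G$ satisfies*

$$\mathrm{TV}(p,gp)^2\le4\int\varepsilon_f(g,x)\,d\mu(x)\qquad\text{for all }g.$$

*Consequently, all equivariant kernels on all $G$-spaces have realisations if and only if $G$ is compact. They all have samplers with arbitrarily small defect on any given compact subset of $G$, uniformly in $x$, if and only if $G$ is amenable.*

The hard kernel recovers a field of independent signs that has been observed up to a global flip. Quotients of this kind appear in Ornstein and Weiss (1987) and Popa (2006). Our estimate adapts the usual spectral gap argument for Bernoulli shifts (see Kechris and Tsankov, 2008).

Architectures usually impose equivariance exactly and approximate the distribution. For signals this gives the same answer. Let a countable group $G$ act on $\mathcal A^G$ by $(gy)_h=y_{g^{-1}h}$, where $\mathcal A$ is a standard Borel alphabet.

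**Corollary 5.2.** *A countable group $G$ is amenable if and only if the following holds. For every equivariant kernel $k$ into a space $\mathcal A^G$, every finite $W\subseteq G$ and every $\delta>0$, there are symmetric noise and an equivariant Borel map $f:\Omega\times\mathcal X\to\mathcal A^G$ such that, for every $x$, the marginals on $W$ of $f(\eta,x)$ and $k(x)$ are within $\delta$ in total variation.*

## 6 Conclusion

We have characterised when equivariant functions of symmetric noise generate all equivariant conditional distributions. Symmetry preserving outputs require exactly a maximal invariant. For Lie groups, general outputs with an invariant covariate additionally require compact stabilisers. Approximation on all spaces requires exactly amenability. The negative results hold for all measurable functions, and so for every architecture. The positive results give measurable samplers, and we make no claim about their continuity or computational cost.

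## A Proofs

### A.1 Standard Results

**(F1)** Every kernel $k$ has a Borel map $F:[0,1]\times\mathcal X\to\mathcal Y$ with $F(U,x)\sim k(x)$ for uniform $U$ (Kallenberg, 2002, Lemma 3.22).

**(F2)** A Borel set with countable sections has Borel projection, and its sections can be enumerated by Borel maps. A Borel set whose section at each $x$ has positive $k(x)$-measure contains the graph of a Borel map (Kechris, 1995, 18.10 and 18.7).

**(F3)** Stabilisers are closed. If $E$ is Borel, there are Borel maps $d_i:E\to G$ such that $\{d_i(x,x')\}_{i\ge1}$ is a dense subset of $\{g:gx=x'\}$ (Becker and Kechris, 1996, Theorem 7.1.2, with Kechris, 1995, 12.13).

**(F4)** If there is a maximal invariant, there is a Borel map $s$, constant on orbits, with $s(x)\in Gx$ (Burgess, 1979). In this case $E$ is Borel, and we put $\tau(x)=d_1(s(x),x)$, so that $x=\tau(x)s(x)$.

**(F5)** If $E$ is Borel and there is no maximal invariant, there is a Borel injection $\varphi:\{0,1\}^{\mathbb N}\to\mathcal X$ such that $\varphi(a)$ and $\varphi(a')$ share an orbit exactly when $a,a'$ differ in finitely many places (Harrington et al., 1990).

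**(F6)** If $G$ is locally compact, some Borel set meets every orbit in a nonempty countable set (Kechris, 1992).

**(F7)** A Borel equivalence relation $R$ with countable classes is the union of the graphs of countably many Borel involutions. Suppose these preserve the null sets of a probability measure $\kappa$. Then, off an invariant null set, there is a Borel $D:R\to(0,\infty)$ with

$$D(z'',z')D(z',z)=D(z'',z),\qquad \kappa(\theta A)=\int_AD(\theta z,z)\,d\kappa(z),$$

for every Borel injection $\theta$ on a Borel set $A$ with graph in $R$ (Kechris and Miller, 2004, Sections 1 and 8).

**(F8)** For symmetric noise, $L^2(\nu)$ is separable and $(U_gw)(\omega)=w(g^{-1}\omega)$ is a unitary representation. It is strongly continuous, since Borel homomorphisms between Polish groups are continuous (Kechris, 1995, 9.10).

**(F9)** A non-compact Lie group $H$ has uncountably many inequivalent irreducible unitary representations (Baggett, 1972). Each is contained in $L^2$ of a probability preserving action, by the Gaussian construction (Bekka et al., 2008, Appendix A.7). There is a compact metrisable space with a continuous $H$-action into which every $H$-space has an equivariant Borel injection (Becker and Kechris, 1996, Section 2.6).

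### A.2 Definitions of Equivariance

We first prove an estimate that is also used for Section 5. Let $\Pi$ be either

- the set $G$, when $G$ is countable; or
- a Poisson process on $G\times[0,1]$ with intensity left Haar measure times Lebesgue measure, when $G$ is locally compact and not compact.

Attach independent fair signs $\sigma=(\sigma_a)_{a\in\Pi}$. Write $y=(\Pi,\sigma)$ and $-y=(\Pi,-\sigma)$. The group acts by left translation of the points and preserves the law of $y$. Take $\eta$ independent of $y$.

**Lemma A.1.** *Let $b(\omega,y)$ be real and Borel, with $b(\omega,-y)=-b(\omega,y)$ and $|b(\eta,y)|=1$ almost surely. Then some probability measure $p$ on $G$ satisfies*

$$\mathrm{TV}(p,gp)^2\le4P\big(b(g\eta,gy)\ne b(\eta,y)\big)\qquad\text{for all }g.$$

*Proof.* For finite $A\subseteq\Pi$, define the Fourier–Walsh coefficient

$$\beta(\omega,\Pi,A)=\mathbb E_\sigma\Big[b(\omega,\Pi,\sigma)\prod_{a\in A}\sigma_a\Big].$$

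It vanishes at $A=\varnothing$ because $b$ is odd. Let $L$ be the measure on triples $(\omega,\Pi,A)$ formed from $\nu$, the law of $\Pi$, and counting measure on nonempty finite $A\subseteq\Pi$. This measure is $\sigma$-finite and invariant.

The coefficients of $b\circ g$ are $\beta\circ g$. By Parseval's identity, in $L^2(L)$,

$$\|\beta\|=1,\qquad\|\beta-\beta\circ g\|^2=4P(b\circ g\ne b).$$

Cauchy–Schwarz gives

$$\mathrm{TV}\big(\beta^2L,(\beta\circ g)^2L\big)\le\tfrac12\|\beta-\beta\circ g\|\,\|\beta+\beta\circ g\|\le\|\beta-\beta\circ g\|.$$

Draw a triple from $\beta^2L$, and let $p$ be the law of the position in $G$ of a uniform element of $A$. The same procedure applied to $(\beta\circ g)^2L$ gives $g^{-1}p$. It cannot increase total variation, and $\mathrm{TV}(p,g^{-1}p)=\mathrm{TV}(gp,p)$. ∎

**Proof of Lemma 2.3.** Since $g\eta$ has the law of $\eta$, a realisation gives $k(gx)=g\,k(x)$. With fixed noise, $f(\eta,x)$ is almost surely fixed by a countable dense subset of $G_x$. Its stabiliser is closed, and so contains $G_x$.

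Now let $\mathcal X$ consist of the aperiodic sequences in $\{\pm1\}^{\mathbb Z}$, which have full measure under fair coin tossing. Consider the kernel that outputs independent fair signs, whatever the input. It is realised by taking those signs as the noise.

Suppose it had a realisation with fixed noise, and put $v(x)=f(\cdot,x)_0\in L^2(\nu)$. The values of $v$ along the orbit of $x$ are the coordinates of $f(\cdot,x)$, so they are orthonormal. By separability, $v$ maps some set of positive measure into a ball of radius $1/2$. This set meets each orbit at most once, contradicting Poincaré recurrence.

Finally, suppose that $f$ realises the kernel of Example 3.1 on $\mathcal X$. Put $x(y)_i=y_iy_{i+1}$ and $b(\omega,y)=f(\omega,x(y))_0\,y_0$, with $b=0$ if $x(y)$ is periodic. This function is odd. Since $f(\eta,x(y))=\pm y$ and the defect is zero, it is almost surely shift invariant. Lemma A.1 then gives an invariant probability measure on $\mathbb Z$, which is impossible. ∎

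### A.3 Equivariance and Maximal Invariants

#### A.3.1 A Maximal Invariant Gives a Realisation

**Proof of Proposition 3.1.** By (F3), the set

$$\{(x,y):G_x\subseteq G_y\}=\bigcap_i\{(x,y):d_i(x,x)y=y\}$$

is Borel. By (F2) it contains the graph of a Borel map $y_0$. Take $F$ from (F1), and replace $F(u,x)$ by $y_0(x)$ whenever it is not fixed by $G_x$. This does not change its law. Define

$$f(u,x)=\tau(x)F(u,s(x)).$$

Then $f(U,x)$ has law $\tau(x)k(s(x))=k(x)$. Both $\tau(gx)$ and $g\tau(x)$ send $s(x)$ to $gx$, so $\tau(gx)=g\tau(x)h$ for some $h\in G_{s(x)}$. Since $h$ fixes $F(u,s(x))$, we have $f(u,gx)=gf(u,x)$. ∎

#### A.3.2 But Nothing Weaker Does

A *cube* in $\mathcal X$ consists of:

- a Borel set $C$ meeting each orbit in at most countably many points, with a probability measure $\lambda$;
- commuting Borel involutions $T_1,T_2,\ldots$ of $C$ that preserve $\lambda$ and satisfy $T_nz\in Gz$;
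- Borel maps $a_1,a_2,\ldots:C\to\{0,1\}$ such that $T_n$ flips $a_n$ and preserves every other $a_j$.

**Lemma A.2.** *Suppose that $E$ is Borel and $\mathcal X$ contains a cube. Then some symmetry preserving equivariant kernel on $\mathcal X$ has no realisation on any invariant Borel set $\mathcal X'$ with $\lambda(C\cap\mathcal X')=1$.*

*Proof.* **Choosing the signs.** Put $g_n(z)=d_1(z,T_nz)$, so that $g_n(z)z=T_nz$. Fix a compatible left-invariant metric on $G$. Fix also successively finer finite Borel partitions $\mathcal P_n$ of $C$ that generate its Borel sets.

For each $n$, choose a finite Borel partition of $G$ whose cells have diameter at most $1/n$, apart from one exceptional cell that contains $g_n(z)$ with $\lambda$-probability at most $1/n$. Let $\mathcal Q_n$ be the finite partition of $C$ that records the $\mathcal P_n$-cells of $z$ and $T_nz$, and the cell of $g_n(z)$.

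The functions $\chi_m=(-1)^{a_m}$ are orthonormal in $L^2(\lambda)$, because $T_m$ negates $\chi_m\chi_{m'}$ for $m'\ne m$. They therefore converge weakly to zero, and we can choose $n_1<m_1<n_2<m_2<\cdots$ with

$$\big\|\mathbb E_\lambda[\chi_{m_i}\mid\mathcal Q_{n_i}]\big\|_1\le1/i.\tag{1}$$

Write $z\sim z'$ if a finite product of the $T_n$ sends $z$ to $z'$. For such pairs let

$$c(z,z')=\prod_{i\ge1}(-1)^{a_{n_i}(z)a_{m_i}(z)+a_{n_i}(z')a_{m_i}(z')}.$$

Only finitely many factors differ from one, and

$$c(z,z')c(z',z'')=c(z,z''),\qquad c(z,T_{n_i}z)=\chi_{m_i}(z).\tag{2}$$

**Defining the kernel.** Let $\mathcal Y$ consist of a fixed point $*$ and all pairs $(x,\sigma)$ with $x\in GC$ and $\sigma:Gx\cap C\to\{\pm1\}$. Set $g(x,\sigma)=(gx,\sigma)$. By (F2), $GC$ is Borel, and the infinite sets $Gx\cap C$ have a Borel enumeration without repetitions. This identifies the pairs with $GC\times\{\pm1\}^{\mathbb N}$ and makes $\mathcal Y$ a $G$-space.

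For $x\notin GC$, let $k(x)$ be the point mass at $*$. For $x\in GC$, give an independent fair sign to the first enumerated point of each $\sim$-class in $Gx\cap C$. Extend these signs by

$$\sigma(z')=c(z,z')\sigma(z)\qquad(z\sim z'),\tag{3}$$

and let $k(x)$ be the law of $(x,\sigma)$. By (2), the extension is consistent and its law does not depend on which point of each class came first. Thus the law of $\sigma$ depends only on $Gx$, and $k$ is equivariant. It is symmetry preserving because $(x,\sigma)$ has stabiliser $G_x$.

**Excluding a realisation.** Suppose that $f$ realises $k$ on $\mathcal X'$. For $z\in C\cap\mathcal X'$ we can write $f(\omega,z)=(z,\sigma_{\omega,z})$ for almost every $\omega$. Define

$$v(z)(\omega)=\sigma_{\omega,z}(z).$$

By Fubini's theorem, $v$ is a Borel map into the unit sphere of the real space $L^2(\nu)$.

If $z'=gz$ and $z'\sim z$, zero defect gives $\sigma_{g\omega,z'}=\sigma_{\omega,z}$ almost surely. Evaluating at $z'$ and using (3) gives $v(z')=c(z,z')U_gv(z)$. Hence, by (2),

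$$\chi_{m_i}(z)=\big\langle v(T_{n_i}z),\,U_{g_{n_i}(z)}v(z)\big\rangle.\tag{4}$$

By martingale convergence, there is an $l$ for which $w=\mathbb E_\lambda[v\mid\mathcal P_l]$ satisfies $\int\|v-w\|\,d\lambda\le1/4$. Note that $\|w\|\le1$. Let $\Phi_i$ be the right side of (4) with $w$ in place of $v$. Since $T_{n_i}$ preserves $\lambda$, we have $\|\Phi_i-\chi_{m_i}\|_1\le1/2$. Therefore

$$\int\Phi_i\chi_{m_i}\,d\lambda\ge\tfrac12\qquad\text{for all }i.\tag{5}$$

The map $w$ takes finitely many values. For each value $w_0$,

$$\|U_gw_0-U_{g'}w_0\|=\|U_{g'^{-1}g}w_0-w_0\|.$$

By (F8) and left invariance of the metric, this tends to zero uniformly as the distance between $g$ and $g'$ does. So replacing $g_{n_i}(z)$ by a fixed representative of its cell changes $\Phi_i$ by $o(1)$ in $L^1(\lambda)$. Once $n_i\ge l$, the resulting function is $\mathcal Q_{n_i}$-measurable and bounded by one. By (1), $\int\Phi_i\chi_{m_i}\,d\lambda\to0$, contradicting (5). ∎

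**Lemma A.3.** *Let $G$ be locally compact, and suppose that no invariant Borel set of $\mu$-measure one has a maximal invariant. Then there is a cube such that $\lambda(C\cap\mathcal X')=1$ for every invariant Borel $\mathcal X'$ with $\mu(\mathcal X')=1$.*

*Proof.* **Passing to a countable section.** Take a section $C^0$ from (F6), and let $R$ be the restriction of $E$ to it. By (F2) there is a Borel $r:\mathcal X\to C^0$ with $r(x)\in Gx$. Let $\iota_1,\iota_2,\ldots$ be the involutions from (F7).

Let $\kappa$ be a mixture, with positive weights, of the images of $r_*\mu$ under the countable group that these involutions generate. They preserve its null sets, and $\kappa(A\cap C^0)=\mu(A)$ for every invariant Borel $A$. Let $D$ be as in (F7), discarding the exceptional set.

The invariant Borel sets that have a maximal invariant are closed under countable unions. Choose one of largest $\mu$-measure, and let $A_0$ be the part of $C^0$ outside it. By hypothesis, $\kappa(A_0)>0$. Moreover,

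$$\text{a Borel subset of }A_0\text{ meeting each orbit at most once is }\kappa\text{-null.}\tag{6}$$

Indeed, by (F2) the union of the orbits through such a set is Borel and has a maximal invariant. By maximality, this union is $\mu$-null.

**Matching points of similar weight.** Fix a Borel $A\subseteq A_0$ and $\delta>0$. For $j=1,2,\ldots$ in turn, match $z$ with $\iota_jz$ whenever these are distinct unmatched points of $A$ and $|\log D(\iota_jz,z)|\le\delta$. We claim that the set $B$ of points never matched is null.

Any two distinct related points of $B$ satisfy $|\log D|>\delta$. Call $z'$ heavier than $z$ if $D(z',z)>1$. By (6), the points that are heaviest in their class within $B$ form a null set. Every other point of $B$ has a next heavier point in $B$. This defines a Borel injection into $B$ with derivative at least $e^\delta$. Thus $\kappa(B)\ge e^\delta\kappa(B)$, which proves the claim.

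**Building the cube.** Inductively, let $\theta_n$ be this matching on $A_{n-1}$, with $\delta=2^{-n}$. Let $A_n$ contain the smaller point of each matched pair, in a fixed Borel linear order. Remove from all these sets every $R$-class containing a point left unmatched at some stage. This removes a null set. Call the remainder of $A_0$ the set $C$.

For $z\in C$ set $z_0=z$. If $z_{n-1}\in A_n$, set $a_n(z)=0$ and $z_n=z_{n-1}$. Otherwise set $a_n(z)=1$ and $z_n=\theta_nz_{n-1}$. The map

$$z\mapsto(a_1(z),\ldots,a_n(z),z_n)$$

is a Borel bijection from $C$ to $\{0,1\}^n\times A_n$. Let $T_j$ flip coordinate $j$ in this description. The definition is the same for every $n\ge j$, so the $T_j$ are commuting involutions that act on the $a_n$ as required.

Let $\Gamma$ be the group they generate. For $T\in\Gamma$, the points $z$ and $Tz$ have the same $z_n$ for large $n$. Hence $|\log D(Tz,z)|\le2\sum_n2^{-n}=2$. The function

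$$\psi(z)=\sup_{T\in\Gamma}D(Tz,z)$$

therefore lies in $[1,e^2]$, and it satisfies $\psi(Tz)D(Tz,z)=\psi(z)$. So $\psi\,d\kappa$ is a finite nonzero $\Gamma$-invariant measure on $C$. Let $\lambda$ be its normalisation. The last assertion follows from $\lambda\ll\kappa$. ∎

**Proof of Theorem 3.2.** In both versions, Proposition 3.1 shows that statement 1 implies statement 2, which trivially implies statement 3.

If there is no maximal invariant, transport the coordinates, coordinate flips and fair coin measure of $\{0,1\}^{\mathbb N}$ through the map in (F5). This gives a cube, so statement 3 fails by Lemma A.2. Each orbit contains at most one $\sim$-class, so the kernel has at most two outputs per input.

For the version with $\mu$, combine Lemmas A.3 and A.2. ∎

**Proof of Corollary 3.3.** Under an ergodic measure, a maximal invariant is almost surely constant. Conversely, a single orbit has a constant maximal invariant. Now apply Theorem 3.2. ∎

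### A.4 Equivariance and Symmetry Breaking

**Proof of Lemma 4.1.** Let $\eta$ be a Poisson process of points $(h,r,t,u)$ in $G\times[0,\infty)^2\times[0,1]$, with intensity left Haar measure times Lebesgue measure. Let $G$ act by left translation on $h$. This is symmetric noise.

Write $q_x(h)$ for the density of $q_x$. The points with $r\le q_x(h)$ arrive at rate one in $t$, so almost surely there is a unique earliest one. Using that point, define

$$f(\eta,x)=h\,F(u,h^{-1}x),$$

and use a fixed default value if there is no such point. The selection ignores $u$, which is therefore uniform given $h$. So the output has law $h\,k(h^{-1}x)=k(x)$ given $h$, and $f$ is a sampler.

The point selected for $(g\eta,gx)$ is the translate by $g$ of the point selected from $\eta$ by the density $q'(h)=q_{gx}(gh)$. If $q_x$ and $q'$ select the same point, then $f(g\eta,gx)=gf(\eta,x)$. This happens when the earliest point under $\max(q_x,q')$ lies under $\min(q_x,q')$. Writing $\Delta=\mathrm{TV}(q_{gx},gq_x)$, that event has probability

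$$\frac{\int\min(q_x,q')}{\int\max(q_x,q')}=\frac{1-\Delta}{1+\Delta}\ge1-2\Delta.\qquad∎$$

**Proof of Theorem 4.2.** For sufficiency, fix a relatively compact open neighbourhood $V$ of $e$, and put

$$B(x)=\{h:h^{-1}x\in Vs(x)\}=\tau(x)G_{s(x)}V^{-1}.$$

This set is nonempty, open and relatively compact, so it has finite positive Haar measure. Membership is Borel in $(h,x)$, since it holds exactly when $d_i(s(x),h^{-1}x)\in V$ for some $i$. Also $B(gx)=gB(x)$. Apply Lemma 4.1 on $\mathcal X\times[0,1]$, with $q_{(x,t)}$ uniform on $B(x)$. The defect is zero.

For necessity, a kernel on $\mathcal X$ extends to $\mathcal X\times[0,1]$ by ignoring the covariate. Restricting a realisation to $t=0$ and applying Theorem 3.2 shows that $\mathcal X$ has a maximal invariant.

Suppose that some stabiliser $H=G_{x_0}$ is not compact. It is closed, and hence a Lie group. Let $Z$ be the universal compact $H$-space from (F9). Its invariant probability measures form a nonempty compact metrisable space, so a Borel family $(\pi_t)_{t\in[0,1]}$ lists them all.

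Choose a Borel $\gamma:Gx_0\to G$ with $\gamma(x)x_0=x$ and $\gamma(x_0)=e$. Let $\mathcal Y=(Gx_0\times Z)\sqcup\{*\}$, where $*$ is fixed and

$$g(x,z)=\big(gx,\ \gamma(gx)^{-1}g\gamma(x)\,z\big).$$

Set $k(x,t)=\delta_x\otimes\pi_t$ for $x\in Gx_0$, and $k(x,t)=\delta_*$ otherwise. This kernel is equivariant because $\gamma(gx)^{-1}g\gamma(x)\in H$.

Suppose it has a realisation $f$. The $Z$-component of $f(\cdot,x_0,t)$ sends $\nu$ to $\pi_t$ and commutes almost surely with each element of $H$. So $L^2(\pi_t)$ embeds in $L^2(\nu)$ as a representation of $H$, for every $t$. By (F9), $L^2(\nu)$ then contains uncountably many inequivalent irreducible representations. They are mutually orthogonal, contradicting separability. ∎

### A.5 Equivariance and Approximation

**Proof of Theorem 5.1.** Convolving $p$ on the right with an absolutely continuous probability measure makes it absolutely continuous and does not increase any $\mathrm{TV}(p,gp)$. The first statement follows from Lemma 4.1, with every $q_x$ equal to this convolution.

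For the second, take the signed Poisson process of Section A.2. Let $\mathcal Y$ consist of the nonempty locally finite signed configurations whose labels in $[0,1]$ are distinct. This is an invariant Borel set, and it has probability one because Haar measure is infinite.

Let $\mathcal X$ be the standard Borel $G$-space of pairs $[y]=\{y,-y\}$. Let $\mu$ be the law of $[y]$, and let $k([y])$ be uniform on $\{y,-y\}$. The measure is invariant and the kernel is equivariant. The action is free, since an element fixing $[y]$ must fix each labelled point.

Given a sampler $f$, let $b(\omega,y)$ be $1$ if $f(\omega,[y])=y$, be $-1$ if $f(\omega,[y])=-y$, and be $0$ otherwise. Then $b$ is odd, $|b|=1$ almost surely, and

$$P\big(b(g\eta,gy)\ne b(\eta,y)\big)=\int\varepsilon_f(g,x)\,d\mu(x).$$

Lemma A.1 gives the required $p$.

The consequences follow from Reiter's characterisation, and from the fact that $G$ has a left-invariant probability measure exactly when it is compact. ∎

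**Proof of Corollary 5.2.** Suppose that $G$ is amenable. By Theorem 5.1, there is a sampler $f_0$ with $\varepsilon_{f_0}(h^{-1},x)\le\delta/|W|$ for all $h\in W$ and all $x$. Define

$$f(\omega,x)_h=f_0(h^{-1}\omega,h^{-1}x)_e.$$

Then $f(g\omega,gx)_h=f(\omega,x)_{g^{-1}h}$, so $f$ is equivariant. For each $h\in W$, we have $f(\eta,x)_h=f_0(\eta,x)_h$ except with probability at most $\delta/|W|$. A union bound gives the approximation.

Conversely, suppose that the approximation property holds. Apply it to $\mathcal X=\{\pm1\}^G/\pm$, with $k([y])$ uniform on $\{y,-y\}$, and to any finite $W$ containing $e$. Every output $y'$ of $k([y])$ satisfies $y'_ey'_g=y_ey_g$. Hence

$$P\big(f(\eta,[y])_e\,f(\eta,[y])_g\ne y_ey_g\big)\le\delta\qquad(g\in W).$$

The function $b(\omega,y)=f(\omega,[y])_e\,y_e$ is odd, and equivariance gives $b(g^{-1}\omega,g^{-1}y)=f(\omega,[y])_g\,y_g$. So $b$ and $b\circ g^{-1}$ disagree with probability at most $\delta$. By Lemma A.1, some $p$ has $\mathrm{TV}(p,gp)\le2\sqrt\delta$ for every $g\in W$. Since $W$ and $\delta$ were arbitrary, $G$ is amenable. ∎
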